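# A Short Proof of the Schochetman–Smith Theorem on Convergence of Selections

Claude

*Autonomous unpublished manuscript*

Let $K_n$ and $K$ be non-empty closed subsets of a compact metric space with $\limsup K_n\subseteq K$. Schochetman and Smith proved that $K_n\to K$ in the Hausdorff metric exactly when, for each point having a unique nearest point in $K$, its nearest points in the $K_n$ converge to that one. They gave two further equivalent conditions on selections. We derive their full theorem from the definitions, extracting only one convergent subsequence. The idea is that convergence of sets and convergence of minimizers are two cases of one lemma, the first being the case of a constant objective function.

We then illustrate the lemma on grid approximation and lexicographic tie-breaking.

## 1. INTRODUCTION

Let $(X,d)$ be a compact metric space. Suppose a problem has solution set $K\subseteq X$ and its $n$th approximation has solution set $K_n$, all these sets being closed and non-empty. Suppose also that $\limsup K_n\subseteq K$, so that approximate solutions can accumulate only at true ones. One may break ties in $K_n$ by taking a point nearest to a fixed point $p$ or, more generally, by minimizing a continuous function $f$. When do the chosen points converge?

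Schochetman and Smith [9, Theorem 3.4] considered the rules of this kind which leave no tie in $K$. They showed that all such rules converge to their choice in $K$ if and only if $K\subseteq\liminf K_n$, or equivalently, $K_n\to K$ in the Hausdorff metric. Their proof has two main outside ingredients. One is the agreement of Hausdorff convergence with convergence of upper and lower limits [3, 4]. The other is Berge's Maximum Theorem, used together with two further theorems on set-valued maps [1].

The shortest earlier route known to us replaces Berge's theorems by the classical argument that a cluster point of minimizers is a minimizer. This fact is standard in the theory of epi-convergence ([6, Chap. 7], [7, Theorem 3.7(a)]), and a recent short proof for compact Euclidean sets is in [5, Lemma C.1]. That route still needs the first ingredient, whose usual proof takes a separate compactness argument for each of the two one-sided Hausdorff distances (for one of them, see [2, Proposition 2.1]). Written out in full, it contains three compactness arguments.

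We show that one is enough. We run the classical argument on points which minimize $f$ over *either* $K_n$ *or* $K$. If $f$ has a unique minimizer on $K$, this gives convergence of the selections. If $f=0$, every point is a minimizer, and it gives both halves of Hausdorff convergence. Thus the first ingredient needs no proof of its own. Convergence of optimal values and semi-continuity of set-valued maps do not enter. The theorem and the cluster-point argument belong to the works cited. Our contribution is this way of merging the steps, which we have not seen elsewhere.

Section 2 fixes the notation. In Section 3, we prove the lemma and the theorem, followed by the corollary and the dual theorem of [9]. Section 4 gives two brief applications. No proof below relies on any of the references.

## 2. TOPOLOGICAL PRELIMINARIES

Throughout, $(X,d)$ is a compact metric space and $\mathscr K(X)$ is the family of its non-empty closed subsets. The letters $C$, $K$, $K_n$ denote members of $\mathscr K(X)$. Put

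$$d(x,K)=\min_{y\in K}d(x,y),\qquad h(C,K)=\max_{x\in C}d(x,K).$$

The triangle inequality gives $d(x,K)\le d(x,y)+d(y,K)$, so $d(\cdot,K)$ is continuous and the maximum exists. The *Hausdorff metric* is

$$D(C,K)=\max\bigl(h(C,K),\,h(K,C)\bigr).$$

Continuity on $\mathscr K(X)$ always refers to $D$.

The set $\liminf K_n$ consists of the limits of convergent sequences $\{x_n\}$ with $x_n\in K_n$ for all $n$. The set $\limsup K_n$ consists of the subsequential limits of arbitrary sequences with $x_n\in K_n$, so it contains $\liminf K_n$. Clearly $d(x,K_n)\to0$ whenever $x\in\liminf K_n$.

## 3. SELECTION CONVERGENCE RESULTS

We use the terminology of [9]. A *selection* is a map $s:\mathscr K(X)\to X$, continuous or not, with $s(C)\in C$ for every $C$. For continuous $f:X\to\mathbb R$, let $M_f(C)\in\mathscr K(X)$ be the set of minimizers of $f$ over $C$. An *$f$-selection* $s_f$ is any choice of points $s_f(C)\in M_f(C)$. When $f=d(p,\cdot)$, it is called a *nearest-point selection* and written $s_p$. The *uniqueness set* $U(K)$ consists of the points of $X$ having exactly one nearest point in $K$.

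If $p\in K$, then $p\in U(K)$ and $s_p(K)=p$, so that

$$d\bigl(s_p(C),s_p(K)\bigr)=d(p,C)\le D(C,K)\qquad\text{for all }C. \tag{1}$$

In particular, for $p\in K$, every $s_p$ is continuous at $K$.

**LEMMA 3.1.** *Assume $\limsup K_n\subseteq K$. Let $f:X\to\mathbb R$ be continuous and put $M=M_f(K)$. If $M\subseteq\liminf K_n$, then*

$$h\bigl(M_f(K_n),M\bigr)\to0\qquad\text{and}\qquad h(M,K_n)\to0 .$$

*Proof.* If either limit fails, there are $\varepsilon>0$ and, for infinitely many $n$, points $z_n\in M_f(K_n)\cup M$ with

$$d(z_n,M)+d(z_n,K_n)\ge\varepsilon .$$

Restrict $n$ to a subsequence along which $z_n$ converges, say to $z$. Then $z\in K$, because $z_n\in K_n\cup K$, $\limsup K_n\subseteq K$, and $K$ is closed.

Take $x\in M$ and points $x_n\in K_n$ tending to $x$. Since $z_n$ minimizes $f$ over $K_n$ or over $K$, we have $f(z_n)\le\max(f(x_n),f(x))$, whence $f(z)\le f(x)$. Thus $z\in M\subseteq\liminf K_n$, and

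$$\varepsilon\le d(z_n,M)+d(z_n,K_n)\le 2d(z_n,z)+d(z,K_n)\to0,$$

which is impossible. ∎

We can now prove the main theorem. Conditions (i) and (i′) form a single item in [9]. We separate them because their equivalence is also proved here.

**THEOREM 3.2** [9, Theorem 3.4]. *If $\limsup K_n\subseteq K$, the following conditions are equivalent.*

(i) $K\subseteq\liminf K_n$.

(i′) $D(K_n,K)\to0$.

(ii) *For every $p\in U(K)$, every nearest-point selection $s_p$ satisfies $s_p(K_n)\to s_p(K)$.*

(iii) *For every continuous $f:X\to\mathbb R$ with exactly one minimizer over $K$, every $f$-selection satisfies $s_f(K_n)\to s_f(K)$.*

(iv) *Every selection $s$ continuous at $K$ satisfies $s(K_n)\to s(K)$.*

*Proof.* (i) implies (i′): Take $f=0$ in Lemma 3.1, so that $M_f(K_n)=K_n$ and $M=K$.

(i′) implies (iv): This is continuity at $K$.

(i) implies (iii): Here $M=\{s_f(K)\}$, so Lemma 3.1 gives $d(s_f(K_n),s_f(K))\le h(M_f(K_n),M)\to0$.

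(iii) implies (ii): Take $f=d(p,\cdot)$.

Each of (ii) and (iv) implies (i): Let $p\in K$ and choose any $s_p$. Then $p\in U(K)$, and $s_p$ is continuous at $K$ by (1). Either condition therefore gives $s_p(K_n)\to p$, so $p\in\liminf K_n$. ∎

When every point lies in the uniqueness set, nothing need be assumed about the upper limit.

**COROLLARY 3.3** [9, Corollary 3.5]. *If $U(K)=X$, then conditions* (i′) *and* (ii) *are equivalent for every sequence $\{K_n\}$ in $\mathscr K(X)$.*

*Proof.* It suffices to show that each condition forces $\limsup K_n\subseteq K$. Let $p\in\limsup K_n$, so that $d(p,K_n)\to0$ along a subsequence. Along it, $s_p(K_n)\to p$. Either condition gives $d(s_p(K_n),K)\to0$, and hence $p\in K$. ∎

The dual theorem requires only (1).

**THEOREM 3.4** [9, Theorem 3.6]. *If $\limsup K_n\subseteq K$, the following conditions are equivalent.*

(i) $\liminf K_n$ *is non-empty.*

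(ii) *For some $p\in U(K)$, every nearest-point selection $s_p$ satisfies $s_p(K_n)\to s_p(K)$.*

(iii) *For some continuous $f:X\to\mathbb R$ with exactly one minimizer over $K$, every $f$-selection satisfies $s_f(K_n)\to s_f(K)$.*

(iv) *Some selection $s$ continuous at $K$ satisfies $s(K_n)\to s(K)$.*

*Proof.* Each of (ii)–(iv) supplies a convergent sequence whose $n$th term lies in $K_n$, and so implies (i). Conversely, let $p\in\liminf K_n\subseteq K$. By (1), every $s_p$ is continuous at $K$ and satisfies $d(s_p(K_n),s_p(K))=d(p,K_n)\to0$. Hence (ii)–(iv) hold with this $p$, with $f=d(p,\cdot)$, and with $s=s_p$, respectively. ∎

Two examples show the role of the hypothesis on the upper limit.

**EXAMPLE 3.5.** Let $X$ consist of three points at mutual distance $1$, let $K$ consist of two of them, and let $K_n=X$. Then $U(K)=K$. Conditions (i) and (ii) of Theorem 3.2 hold, but $D(K_n,K)=1$. Thus the hypothesis cannot be omitted from that theorem.

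**EXAMPLE 3.6.** Let $X=\{0,1\}$, $K=\{0\}$, and $K_n=\{1\}$. Then $U(K)=X$ and $\liminf K_n\ne\varnothing$, but no selection satisfies $s(K_n)\to s(K)$. Thus the hypothesis of Theorem 3.4 cannot be relaxed to $\limsup K_n\subseteq U(K)$, contrary to the first remark after [9, Theorem 3.6].

## 4. APPLICATIONS

Lemma 3.1 asks only that the minimizers over $K$ lie in $\liminf K_n$. It can therefore be used when the sets themselves do not converge. We illustrate this with two problems from [9, Section 4].

### 4.1. *Grid Approximation*

Let $f$ be continuous on a non-empty compact set $K\subseteq\mathbb R^m$. We approximate the problem of minimizing $f$ over $K$ by minimizing over the finite set $K_n=K\cap n^{-1}\mathbb Z^m$.

**THEOREM 4.1.** *If $M_f(K)$ lies in the closure of the interior of $K$, then $K_n$ is non-empty for large $n$, and $h(M_f(K_n),M_f(K))\to0$.*

*Proof.* The interior of $K$ is non-empty by hypothesis. Each interior point $y$ is within $\sqrt m/n$ of a grid point, which belongs to $K$ for large $n$. So $K_n$ is eventually non-empty and $d(y,K_n)\to0$.

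For $x\in M_f(K)$, we have $d(x,K_n)\le d(x,y)+d(y,K_n)$, where $y$ may be taken arbitrarily close to $x$. Hence points of $K_n$ nearest to $x$ converge to $x$. Discard finitely many $n$ and apply Lemma 3.1 with $X=K$. ∎

### 4.2. *Lexicographic Tie-Breaking*

Let $X=\{0,1,\dots,L\}^{\mathbb N}$ be a space of infinite decision sequences. Fix $0<\beta<1/(L+1)$. Then $X$ is compact in the metric $d(x,y)=\sum_{j\ge1}\beta^j|x_j-y_j|$. Regard $K_n\in\mathscr K(X)$ as the set of optimal strategies for horizon $n$, and $K\in\mathscr K(X)$ as that for the infinite horizon. The encoding of lexicographic order used below comes from [8, 9].

**THEOREM 4.2.** *Assume $\limsup K_n\subseteq K$. The lexicographic minima of the $K_n$ converge to the lexicographic minimum $x^*$ of $K$ if and only if $x^*\in\liminf K_n$.*

*Proof.* Let $f(x)=\sum_{j\ge1}\beta^jx_j$, a continuous function on $X$. If $x$ and $y$ first differ at place $j$, with $x_j>y_j$, then

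$$f(x)-f(y)\ge\beta^j\Bigl(1-\frac{L\beta}{1-\beta}\Bigr)>0 .$$

Hence each $M_f(C)$ consists of a single point, the lexicographic minimum of $C$. Sufficiency now follows from Lemma 3.1, and necessity from the definition of $\liminf K_n$. ∎
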